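# VANISHING JACOBIANS OF BINARY FORMS AND REGULARITY OF SMOOTH REFORMULATIONS OF COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A singular equation can be regularized by differentiating it along a direction, provided that the Jacobian of its leading terms is nonsingular in that direction. We determine exactly when such a direction exists if each leading term is a homogeneous polynomial or rational function of two linear forms. The degrees, the linear forms and the number of variables are arbitrary. Apart from a dimension count, every obstruction is obtained by gluing two elementary ones, a linear symmetry and a linear relation. For rational data, the generic rank of the Jacobian can be computed in deterministic polynomial time. If three linear forms are allowed, or if homogeneity is dropped, then already in degree two the problem is equivalent to general symbolic determinant identity testing. For nonlinear complementarity problems we obtain a necessary and sufficient condition for quasi-regularity, which can be tested in polynomial time when the Jacobian at the solution is rational. We also show that every b-regular solution is quasi-regular after the mapping is multiplied by any positive constant outside a finite set.

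**Key words.** nonlinear equations, singularity, regularity, complementarity, algebraic independence, principal minors.

**AMS subject classifications.** 90C33, 65H10, 15A15, 05B35, 68W30

## 1. Introduction.

This paper concerns the existence of directions along which a singular equation can be regularized. Let $\bar x$ solve $F(x)=0$, where $F:\mathbf R^n\to\mathbf R^n$ and $F'(\bar x)$ is singular. Izmailov and Solodov [8] compute $\bar x$ from the equation
$$F(x)+\bar PF'(x)p=0,$$
where $\bar P$ annihilates $\operatorname{im}F'(\bar x)$ and $p$ is a fixed vector. If, for instance, $F$ is twice differentiable and $F'(\bar x)=0$, one takes the identity for $\bar P$. The new Jacobian at $\bar x$ is then the Jacobian at $p$ of the quadratic part of $F$. Thus either almost every $p$ is suitable or none is, and the question is which alternative holds.

The principal example in [8] is the nonlinear complementarity problem (NCP)
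$$x\ge0,\quad g(x)\ge0,\quad\langle g(x),x\rangle=0,$$
with smooth $g$, written as the system
$$F_i(x)=2g_i(x)x_i-(\min\{0,g_i(x)+x_i\})^2=0,\quad i=1,\dots,n.\tag{1.1}$$
For a solution $\bar x$, let $I_1=\{i\mid\bar x_i>0\}$ and $I_2=\{i\mid g_i(\bar x)>0\}$, and let $I_0$ consist of the remaining indices. Put $a_i(p)=p_i$ and $b_i(p)=\langle g_i'(\bar x),p\rangle$. Each $J\subset I_0$ corresponds to a smooth piece of $F$. Up to constant factors, its leading terms are
$$\varphi_i=\begin{cases}a_i^2+b_i^2,&i\in J,\\ a_ib_i,&i\in I_0\setminus J,\\ b_i,&i\in I_1,\\ a_i,&i\in I_2.\end{cases}\tag{1.2}$$
The solution is *quasi-regular* if, for every $J$, the Jacobian of (1.2) is nonsingular at some point. If this holds, $g$ is twice continuously differentiable, and $I_0$ has been identified, then the method of [8] converges locally superlinearly for almost every $p$.

The sufficient conditions for quasi-regularity in [8] require $|I_0|=1$ or $|I_0|\le n/2$. Examples given there show that it is not comparable with b-regularity, the usual assumption for nonsmooth Newton methods. Active-set methods with weaker requirements were developed later [4]. However, nonsingularity of the same Jacobians is also the basic assumption in the analysis of Newton's method applied directly to (1.1) [17, 6].

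We answer the existence question for a much larger class than (1.2). A *binary function* is a nonconstant function $h(a(p),b(p))$, where $a,b$ are linear forms and $h$ is a homogeneous rational function of two variables, of any integer degree. A family of functions is *independent* if its derivatives are linearly independent at some point. By the Jacobian criterion, this is the same as algebraic independence. Our results are as follows.

- Binary functions are dependent exactly when some subfamily has more members than essential variables, or is glued from families with a linear symmetry or a linear relation (Theorems 2.2 and 2.7).
- For rational data, their rank can be computed in deterministic polynomial time (Theorem 3.1). Neither restriction in the definition of a binary function can be removed without solving general symbolic determinant identity testing (Proposition 3.2).
- Quasi-regularity is equivalent to an explicit condition on principal minors of $g'(\bar x)$ (Theorem 4.1). It involves $2^{|I_0|}$ systems, but can be decided in polynomial time for rational $g'(\bar x)$ (Theorem 4.3). In contrast, deciding b-regularity is coNP-complete [2].

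Evaluating the Jacobian at a random point gives its generic rank with high probability, but neither proves nor explains a dependence. Exact criteria were known for several families with a common linear symmetry. These are squared distances in the plane (the Pollaczek-Geiringer–Laman theorem [11, 14]), ratios of linear forms [13, 19], and products of linear forms in two separate groups of variables [1]. In each case the answer is a dimension count. Counts also suffice for some symmetric frameworks, but fail for others [9]. We know of no published criterion or deterministic polynomial algorithm even for arbitrary quadratic forms of rank two. Our main external tools are the results of Hartfiel and Loewy [7, 12] and of Chatterjee, Ghosh, Gurjar and Raj [3] on matrices with equal principal minors.

We end with some notation. In Section 2 we work over $\mathbf C$, and *generic* means outside a proper algebraic subset. Independent real functions have independent derivatives at almost every real point, so nothing is lost. Derivatives are regarded as linear forms. For $u,v\in\mathbf C^2$ we write $[u,v]=\det(u,v)$. Symmetric difference is denoted by $\triangle$. We use Rado's theorem [18]: given spanning sets of subspaces $L_i$, one can select linearly independent vectors, one from each set, if and only if $\dim\sum_{i\in T}L_i\ge|T|$ for all $T$.

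## 2. A General Criterion for Binary Functions.

Let $\varphi_i$, $i\in I$, be finitely many binary functions on $\mathbf C^n$. Let $L_i$ be the span of all the derivatives $\varphi_i'(p)$, so that $\dim L_i\in\{1,2\}$. Put
$$L_T=\sum_{i\in T}L_i,\qquad\rho(T)=\dim L_T.$$
Independence clearly requires
$$\rho(T)\ge|T|\quad\forall\,T\subset I.\tag{2.1}$$
Call $T$ *slack* if $\rho(T')>|T'|$ for every nonempty $T'\subset T$. A *block* is a set $S$ with $\rho(S)=|S|\ge2$ whose proper subsets are all slack. A block is *singular* if its functions are dependent. In slack sets and in blocks, every $L_i$ is two-dimensional.

When $\dim L_i=2$, choose a basis $\pi_i=(a_i,b_i)$ of $L_i$ and write $\varphi_i=h_i\circ\pi_i$ with $h_i=h_i(s,t)$. The formula $\ell_i(u)=[u,\pi_i(\cdot)]$ defines an isomorphism of $\mathbf C^2$ onto $L_i$. Clear denominators and common factors in $(\partial h_i/\partial t,-\partial h_i/\partial s)$. This gives a pair $R_i$ of coprime forms of some degree $d_i\ge1$, and for generic $p$,
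$$\varphi_i'(p)\ \text{ is a nonzero multiple of }\ \ell_i(R_i(\pi_ip)).\tag{2.2}$$
The mapping $R_i:\mathbf C^2\to\mathbf C^2$ is onto. It induces a mapping of degree $d_i$ of the projective line, denoted by the same letter. We write $R$ for the product of these mappings.

If $h_i$ has degree zero, Euler's identity allows us to take $R_i(u)=u$. Otherwise, write $h_i$ as a product of nonzero integer powers of pairwise nonproportional linear forms. Multiplying $h_i'/h_i$ by the product of these forms gives a pair of forms with no common projective zero, again by Euler's identity. So $d_i$ is one less than the number of factors.

Consequently, $d_i=1$ if and only if $h_i$ has degree zero or $\varphi_i$ is a multiple of a *monomial* $a^\alpha b^\beta$. Here $a,b$ are independent linear forms and $\alpha,\beta$ are nonzero integers. For a monomial, $R_i=\operatorname{diag}(\beta,-\alpha)$ in the basis $(a,b)$. In both cases we may take $R_i$ to be a diagonalizable matrix with nonzero integer eigenvalues.

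For a slack set or a block $T$, define
$$C_T=\{(\lambda_i\pi_ip)_{i\in T}\mid p\in\mathbf C^n,\ \lambda_i\in\mathbf C\}\subset(\mathbf C^2)^T.$$
The first part of the next lemma is a version of the parallel redrawing argument of rigidity theory [20].

**Lemma 2.1.** *Let $T$ be slack. Then $C_T$ is dense in $(\mathbf C^2)^T$. Moreover, if a space $W$ of linear forms satisfies*
$$\dim(W+L_{T'})\ge\dim W+|T'|\quad\forall\,T'\subset T,$$
*then $\varphi_i'(p)$, $i\in T$, are linearly independent modulo $W$ for generic $p$.*

*Proof.* Fix $j\in T$ and apply Rado's theorem to $L_i$, $i\in T$, with $L_j$ listed twice. It follows that for generic $u=(u_i)$, the span of the forms $\ell_i(u_i)$ does not contain $L_j$. Thus $\pi_j$ does not vanish on their common kernel. This holds for every $j$, so the kernel contains a point $p$ with all $\pi_jp\ne0$. Each $u_j$ is a multiple of $\pi_jp$, and hence $u\in C_T$.

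By Rado's theorem in the quotient by $W$, some minor $D(u)$ of order $|T|$ of the forms $\ell_i(u_i)$ modulo $W$ is a nonzero polynomial. Then $D\circ R$ is nonzero, so it does not vanish on $C_T$. Being homogeneous in each $u_i$, it is nonzero at some point $(\pi_ip)$. Now use (2.2). $\square$

In particular, every proper subset of a block is independent.

**Theorem 2.2.** *A finite family of binary functions is independent if and only if it satisfies (2.1) and contains no singular block.*

*Proof.* Necessity is clear. For sufficiency, let $A$ be maximal among the independent sets with $\rho(A)=|A|$. The empty set is one such set. At a generic point, the derivatives indexed by $A$ span $L_A$.

Suppose that $A\ne I$. For $T\subset I\setminus A$ put $\rho_A(T)=\rho(A\cup T)-|A|$, so that
$$\rho(T)\ge\rho_A(T)\ge|T|.$$
Let $B$ be a minimal nonempty subset of $I\setminus A$ with $\rho_A(B)=|B|$. If there is none, let $B=I\setminus A$. In either case all proper subsets of $B$ are slack.

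If $\rho(B)>|B|$, then $B$ is slack, and Lemma 2.1 with $W=L_A$ shows that $A\cup B$ is independent. If $\rho(B)=|B|$, then $L_A\cap L_B=\{0\}$, and $B$ is a singleton or a nonsingular block. Again $A\cup B$ is independent. Maximality of $A$ now excludes $\rho_A(B)=|B|$. Hence $A\cup B=I$. $\square$

It remains to describe the singular blocks. The functions of a block $S$ are defined on the quotient $V$ of $\mathbf C^n$ by the common kernel of $L_S$, and $\dim V=|S|$. Using any basis of $L_S$, define the multilinear form
$$\Delta(u)=\det(\ell_i(u_i))_{i\in S}.$$

**Lemma 2.3.** *The form $\Delta$ is irreducible, and its zero set is the closure of $C_S$. The block is singular if and only if $\Delta$ divides $\Delta\circ R$. If all $d_i=1$, this means that*
$$\Delta\circ R=\kappa\Delta\quad\text{for some }\kappa\ne0.\tag{2.3}$$

*Proof.* By Rado's theorem, $\Delta\ne0$. It vanishes on $C_S$, because all the forms $\ell_i(\pi_ip)$ vanish at $p$. The closure $Z$ of $C_S$ is irreducible, so some irreducible factor of $\Delta$ vanishes on $Z$. This factor is homogeneous in each $u_j$. It also depends on each $u_j$, since $C_{S\setminus\{j\}}$ is dense by Lemma 2.1. As $\Delta$ is multilinear, the factor equals $\Delta$ up to a constant.

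The projection of $Z$ that omits $u_j$ has dense image. Its generic fibers have positive dimension, since $u_j$ can be scaled. Thus $\dim Z\ge2|S|-1$, and $Z=\Delta^{-1}(0)$.

By (2.2), the block is singular exactly when $\Delta\circ R$ vanishes on $C_S$. The remaining assertions follow. $\square$

Write $u_i=(s_i,t_i)$. By Rado's theorem, the bases $\pi_i$ can be chosen so that $a=(a_i)_{i\in S}$ is a coordinate system on $V$. Then $b=Ma$ for a square matrix $M$, and
$$\Delta(u)=\det(\operatorname{diag}(s)M-\operatorname{diag}(t)),\qquad\rho(T)=|T|+\operatorname{rank}M_{T,S\setminus T}.\tag{2.4}$$
So $M$ is irreducible, and the coefficients of $\Delta$ are its principal minors, up to sign.

A *cut* is a partition $S=S_1\cup S_2$ with $|S_k|\ge2$ and $\rho(S_k)=|S_k|+1$ for $k=1,2$. By (2.4), the latter equalities say that both off-diagonal submatrices of $M$ have rank one. We use the following theorem of Loewy [12] (see [7] for orders two and three): *if $M$ is irreducible and has no cut, then every matrix with the same principal minors equals $DMD^{-1}$ or $DM^TD^{-1}$ for a nonsingular diagonal $D$.*

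There are two elementary reasons for a block to be singular.

- It has a *linear symmetry* if there is a nonzero linear operator $\Lambda$ on $V$ such that $\varphi_i'(p)\Lambda p\equiv0$ for all $i\in S$.
- It has a *linear relation* if each $\varphi_i$ is a constant multiple of an integer power of a binary function $\psi_i$, and the $\psi_i$, $i\in S$, are linearly dependent.

**Lemma 2.4.** *A singular block with all $d_i=1$ and no cut has a linear symmetry or a linear relation.*

*Proof.* Put $(\tilde a_i,\tilde b_i)=R_i\pi_i$. Replacing every $\pi_i$ by $R_i\pi_i$ changes $\Delta$ into a nonzero multiple of $\Delta\circ R^{-1}$, which is proportional to $\Delta$ by (2.3). The coefficient of $\prod t_i$ shows that $\tilde a$ is also a coordinate system on $V$. Writing $\tilde b=\tilde M\tilde a$ and using (2.4), we find that $\tilde M$ and $M$ have the same principal minors.

Suppose that $\tilde M=DMD^{-1}$. Define $\Lambda$ by $a(\Lambda p)=D^{-1}\tilde a(p)$. Then $b(\Lambda p)=D^{-1}\tilde b(p)$, so $\pi_i\Lambda p=R_i\pi_ip/D_{ii}$. By (2.2), $\Lambda$ is a linear symmetry.

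Suppose instead that $\tilde M=DM^TD^{-1}$, and put $c_i=1/D_{ii}$. For all $p,\xi\in V$,
$$\sum_{i\in S}c_i[R_i\pi_ip,\pi_i\xi]=\tilde a(p)^T(D^{-1}M-\tilde M^TD^{-1})a(\xi)=0.\tag{2.5}$$
Let $T=\{i\mid\operatorname{tr}R_i\ne0\}$. If $T$ is empty, each $\varphi_i$ is a multiple of a monomial with equal exponents. It is therefore a multiple of a power of the quadratic form $[R_i\pi_ip,\pi_ip]$. Taking $\xi=p$ in (2.5) gives a linear relation.

If $T$ is nonempty, interchange $p$ and $\xi$ in (2.5) and subtract:
$$\sum_{i\in T}c_i(\operatorname{tr}R_i)[\pi_ip,\pi_i\xi]=0.$$
Thus the image of $V$ in $(\mathbf C^2)^T$ is isotropic for a nondegenerate skew-symmetric form. This gives $\rho(T)\le|T|$, so $T=S$. The image then has half the dimension of the space and equals its own orthogonal complement. By (2.5), that complement contains $(R_i\pi_ip/\operatorname{tr}R_i)_{i\in S}$. This vector is therefore $(\pi_i\Lambda p)_{i\in S}$ for a linear operator $\Lambda$, which is a linear symmetry. $\square$

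The next construction is analogous to the 2-sum of rigidity theory and to the decomposition of matrices along cuts in [3].

**Lemma 2.5.** *Let a singular block with all $d_i=1$ have a cut $(S_1,S_2)$. Then there is a monomial $\varphi_0$ with $L_0=L_{S_1}\cap L_{S_2}$ such that $S_1\cup\{0\}$ and $S_2\cup\{0\}$ are singular blocks.*

*Proof.* The space $L_0=L_{S_1}\cap L_{S_2}$ has dimension two. Let $\pi_0$ be a basis. If $T$ is a proper subset of $S_1$, then $L_T+L_0=L_{S_1}\cap L_{T\cup S_2}$, and so
$$\rho(T\cup\{0\})=\rho(S_1)+\rho(T\cup S_2)-|S|\ge|T|+2.$$
Also, $S_1$ is slack and $\rho(S_1\cup\{0\})=|S_1|+1$. Hence $S_1\cup\{0\}$ satisfies the dimension conditions for a block, and so does $S_2\cup\{0\}$.

Write their determinants as $\Delta_k=[u_0,\eta_k]$, where $\eta_k$ is a multilinear function of $(u_i)_{i\in S_k}$ with values in $\mathbf C^2$. The values of $\eta_k$ span $\mathbf C^2$, because $\Delta_k$ is irreducible. At $u_i=\pi_ip$ with $p$ generic, both $\eta_1$ and $\eta_2$ are multiples of $\pi_0p$. So the nonzero multilinear form $[\eta_1,\eta_2]$ vanishes on $C_S$, and is proportional to $\Delta$. By (2.3),
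$$[\eta_1\circ R,\eta_2\circ R]=\kappa[\eta_1,\eta_2].$$
Fixing the variables in $S_2$ in all possible ways shows that the components of $\eta_1\circ R$ and of $\eta_1$ span the same plane. Thus $\eta_1\circ R=R_0\eta_1$ for a nonsingular matrix $R_0$. The displayed identity then gives $\eta_2\circ R=(\kappa/\det R_0)R_0\eta_2$.

Composition with $R$ is a diagonalizable operator on multilinear forms, with nonzero integer eigenvalues. Its restriction to an invariant plane has the same properties, and hence so does $R_0$. Therefore $R_0=\operatorname{diag}(\beta,-\alpha)$ in some basis $(a,b)$ of $L_0$, with nonzero integers $\alpha,\beta$. Take $\varphi_0=a^\alpha b^\beta$. Both $\Delta_1$ and $\Delta_2$ then satisfy (2.3). $\square$

For higher degrees the situation is more rigid. Strong restrictions on varieties invariant under coordinatewise mappings are familiar in algebraic dynamics [16]. Multilinearity permits a direct argument here.

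**Lemma 2.6.** *A singular block with some $d_i\ge2$ has a linear relation. If it has $r\ge3$ members, they can be numbered cyclically so that*
$$L_i=\operatorname{span}\{a_i,a_{i+1}\}\quad\text{for a basis }a_1,\dots,a_r\text{ of }L_S.\tag{2.6}$$
*A block of the form (2.6) with $r\ge3$ is singular if and only if, in the coordinates $z_i=a_i/a_{i+1}$,*
$$R_i(z_i)=\kappa_iz_i^k\ \text{ with a common integer }k,\qquad\prod_i\kappa_i=1.\tag{2.7}$$

*Proof.* Let $d_1\ge2$. By Lemma 2.3, $R$ maps the zero set of $\Delta$ into itself. Fix $j\ne1$, and denote by $w$ the variables other than $u_1,u_j$. For generic $w$, the bilinear form $\Delta(u_1,u_j,w)$ is nondegenerate. Otherwise it would factor over $\mathbf C(w)$, and $\Delta$ would be reducible by Gauss's lemma. Its zero set is thus the graph of a Möbius transformation $\Gamma_w$, and
$$R_j\circ\Gamma_w=\Gamma_{R(w)}\circ R_1\tag{2.8}$$
for generic $w$. In particular $d_j=d_1$, so every $\varphi_i$ has a nonzero degree $\nu_i$.

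If $S=\{1,2\}$, the two derivatives are parallel. Euler's identity gives $\varphi_1'/(\nu_1\varphi_1)=\varphi_2'/(\nu_2\varphi_2)$, so $\varphi_1^{\nu_2}$ is proportional to $\varphi_2^{\nu_1}$. By unique factorization, both functions are multiples of powers of one binary function. This is a linear relation.

Let $r\ge3$. Since $d_1\ge2$, the mapping $R_1$ has two distinct critical points $c,c'$. By (2.8), $\Gamma_w$ sends them to distinct critical points $c_j,c_j'$ of $R_j$. These do not depend on $w$, because the critical set is finite and the generic values of $w$ form a connected set.

Choose the bases so that $c=(1,0)$ and $c'=(0,1)$, while $c_j=(0,1)$ and $c_j'=(1,0)$ for all $j\ne1$. The coefficient of $s_1$ in $\Delta$ is then divisible by every other $s_j$, and the coefficient of $t_1$ by every other $t_j$. Hence
$$\Delta=\gamma\prod_is_i+\gamma'\prod_it_i,$$
with $\gamma\gamma'\ne0$ by irreducibility. So (2.4) applies, and all principal minors of $M$ of orders $1,\dots,r-1$ vanish. A shortest directed cycle in the graph of $M$ has no chords, and therefore gives a nonzero principal minor. Thus this cycle passes through all vertices, and there are no other arcs. This proves (2.6).

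For any block of the form (2.6), take $\pi_i=(a_i,a_{i+1})$. The equation $\Delta=0$ becomes $\prod z_i=1$. Singularity means that $\prod R_i(z_i)=1$ on this set, which is implied by (2.7). Conversely, logarithmic differentiation of this identity shows that $z_iR_i'(z_i)/R_i(z_i)$ is the same for all $i$. Any two of the $z_i$ vary independently, so the common value is a constant. This gives (2.7).

In our case $|k|=d_1\ge2$, so $e=1-k\ne0$. Euler's identity and the definition of $R_i$ give
$$\frac{d}{dz}\log h_i(z,1)=\frac{\nu_i}{z-\kappa_iz^k}=\frac{\nu_i}{e}\,\frac{d}{dz}\log(z^e-\kappa_i).$$
Hence $\varphi_i$ is a multiple of $(a_i^e-\kappa_ia_{i+1}^e)^{\nu_i/e}$. The exponent is an integer because $\varphi_i$ is rational. The functions $a_i^e-\kappa_ia_{i+1}^e$ are linearly dependent because $\prod\kappa_i=1$. $\square$

**Theorem 2.7.** *A block of binary functions is singular if and only if at least one of the following holds:*

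(i) *it has a linear symmetry;*

(ii) *it has a linear relation;*

(iii) *it is glued from two smaller singular blocks, that is, it has a cut $(S_1,S_2)$ such that $S_1\cup\{0\}$ and $S_2\cup\{0\}$ are singular blocks for some monomial $\varphi_0$.*

*Proof.* Necessity follows from Lemmas 2.4–2.6. In case (i), the square Jacobian on $V$ has the generically nonzero null vector $\Lambda p$. In case (ii), differentiate the relation. In case (iii), at a generic point the nonzero form $\varphi_0'(p)$ lies in the span of the derivatives from $S_1$, and also in the span of those from $S_2$. $\square$

**Example 2.1.** The block $\{xu,\,uv,\,vy,\,xy\}$ has the linear symmetry $(x,u,v,y)\mapsto(x,-u,v,-y)$. The block $\{xy,\ z(x+y+z),\ (x+z)(y+z)\}$ has a linear relation. Gluing them along $xy$ gives five quadratic forms in five variables,
$$xu,\quad uv,\quad vy,\quad z(x+y+z),\quad(x+z)(y+z),$$
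which satisfy $\varphi_1\varphi_3=\varphi_2(\varphi_5-\varphi_4)$. They have no linear relation. A linear symmetry would multiply the two factors of each form by opposite constants, which forces it to vanish. So case (iii) cannot be omitted.

## 3. Algorithm for Computing the Rank.

We assume that each binary function is given by two linear forms and by the complete coefficient lists of the numerator and denominator of $h$, all rational. Two known algorithms will be used.

The first is matroid intersection [5]. In polynomial time it finds the selection in Rado's theorem, or shows that there is none.

The second is [3, Theorem 1.3]: *if all the matrices $A_j,B_j$ with $j\ge1$ have rank at most one, then the identity*
$$\det\Big(A_0+\sum_jy_jA_j\Big)\equiv\det\Big(B_0+\sum_jy_jB_j\Big)\tag{3.1}$$
*can be tested in deterministic polynomial time.*

**Theorem 3.1.** *The generic rank of the Jacobian of a family of binary functions with rational data can be computed in deterministic polynomial time.*

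*Proof.* The independent subfamilies form a matroid, so it suffices to test independence and add functions greedily. Compute the $L_i$ and $R_i$. Use matroid intersection to select independent forms $c_i\in L_i$. If this is impossible, (2.1) fails.

Otherwise, complete the $c_i$ to a basis of all linear forms. Draw an arc $i\to j$ whenever $c_j$ occurs in the expansion of an element of $L_i$. A set $T\subset I$ satisfies $\rho(T)=|T|$ exactly when no arc leaves it. The blocks are therefore the strongly connected components in $I$ with at least two vertices and no outgoing arcs. By Theorem 2.2, it remains to test each of them.

If all $d_i=1$, the selected forms give a point $u^0$ with $\Delta(u^0)\ne0$. The only candidate in (2.3) is $\kappa=\Delta(Ru^0)/\Delta(u^0)$. On each side of (2.3), every scalar variable occurs linearly in a single row of the determinant. So (2.3) is an identity of the form (3.1).

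Suppose that some $d_i\ge2$. If $|S|=2$, expand the Jacobian determinant, which involves only two variables. If $|S|\ge3$, compute the intersections $L_i\cap L_j$. Condition (2.6) holds exactly when the pairs with nonzero intersection form a cycle through $S$ and the lines of intersection are independent. If it fails, the block is nonsingular by Lemma 2.6. If it holds, check (2.7). $\square$

*Symbolic determinant identity testing* asks whether $\det\sum_jw_jA_j\equiv0$ for arbitrary rational matrices $A_j$. A deterministic polynomial algorithm for it would imply circuit lower bounds [10]. The next result explains the limits of Theorem 3.1.

**Proposition 3.2.** *For each of the following classes with rational data, testing independence is polynomial-time equivalent to symbolic determinant identity testing:*

(a) *polynomials of degree at most two, each depending on two linear forms;*

(b) *quadratic forms of rank at most three.*

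*Proof.* In both cases the Jacobian has affine entries. If it has no more rows than columns, complete it to a square matrix by rows of new variables, and homogenize. This gives one reduction.

Conversely, put $Q(w,x)=\sum_jw_jA_jx$. The functions $w_j$ and $Q_i$ are independent exactly when $\det\sum_jw_jA_j\not\equiv0$. Using $4ab=(a+b)^2-(a-b)^2$, write $Q_i=\sum_lc_{il}\lambda_l^2$ with polynomially many linear forms $\lambda_l(w,x)$. Introduce variables $y_l$ and $z$, and consider the families
$$\Big\{w_j,\ \ y_l-\lambda_l^2,\ \ \sum_lc_{il}y_l\Big\},\qquad\Big\{z^2,\ \ w_j^2,\ \ zy_l-\lambda_l^2,\ \ z\sum_lc_{il}y_l\Big\}.$$
They belong to classes (a) and (b), respectively. In each, subtracting linear combinations of the functions indexed by $l$ turns the last group into the $Q_i$. The Jacobian is then block triangular, and it is generically nonsingular exactly when that of $(w,Q)$ is. $\square$

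## 4. Regularity Conditions.

We return to the NCP and to the forms $a_i,b_i$ in (1.2). Let $G=g'(\bar x)$, and let $m_U$ be its principal minor on the index set $U$, with $m_\emptyset=1$.

The solution is *b-regular* if $m_{I_1\cup K}\ne0$ for all $K\subset I_0$. It is *R-regular* if, in addition, these minors have the same sign. We shall use the much weaker condition
$$m_{I_1\cup K}\ne0\quad\text{for some }K\subset I_0,\tag{4.1}$$
whose necessity for quasi-regularity was observed in [8].

A *closed class* is a minimal nonempty set $S\subset I_0$ such that $G_{ij}=0$ whenever $i\in S$ and $j\notin S$. It represents a completely degenerate subsystem that, to first order, does not depend on the other variables.

**Theorem 4.1.** *A solution $\bar x$ of the NCP is quasi-regular if and only if (4.1) holds and there is no closed class $S$ with a subset $J$ such that*
$$m_{U\triangle J}=(-1)^{|U|}m_Jm_U\quad\forall\,U\subset S.\tag{4.2}$$

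*Proof.* Each row of the Jacobian of (1.2) indexed by $I_0$ is a combination of $a_i$ and $b_i$. Expanding the determinant by multilinearity shows that (4.1) is necessary. Assume it from now on.

If $S=\{i\}$ is a closed class, then $b_i=G_{ii}a_i$. Condition (4.2) is impossible for $J=S$, and for $J=\emptyset$ it says that $G_{ii}=0$. In that case $a_ib_i\equiv0$, and quasi-regularity fails. We may therefore assume that $b_i\ne0$ for all $i\in I_0$.

Now every function in (1.2) is binary, and $L_i=\operatorname{span}\{a_i,b_i\}$ for $i\in I_0$, whatever $J$ is. Condition (4.1) implies (2.1). Every block lies in $I_0$. A set $T\subset I_0$ satisfies $\rho(T)=|T|$ exactly when $G_{ij}=0$ for all $i\in T$ and $j\notin T$. Hence the blocks are the closed classes with at least two elements.

For such a class, only the part of $J$ in $S$ matters, so take $J\subset S$. Writing $s^U=\prod_{i\in U}s_i$, we obtain from (2.4)
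$$\Delta=\sum_{U\subset S}(-1)^{|S\setminus U|}m_U\,s^Ut^{S\setminus U}.$$
Here $R_i(s,t)=(t,-s)$ for $i\in J$, and $R_i(s,t)=(s,-t)$ otherwise. The rows defining $\Delta\circ R$ are thus $t_ib_i+s_ia_i$ and $s_ib_i+t_ia_i$, respectively. Consequently,
$$\Delta\circ R=\sum_{U\subset S}m_{U\triangle J}\,s^Ut^{S\setminus U}.$$
The coefficient with $U=\emptyset$ determines $\kappa$, and (2.3) becomes (4.2). Theorem 2.2 completes the proof. $\square$

Replacing $g$ by $\lambda g$, with $\lambda>0$, does not change the solutions of the NCP or their b-regularity. It does change (1.1).

**Corollary 4.2.** *Let $\bar x$ be a solution of the NCP.*

(a) *If there is no closed class, quasi-regularity is equivalent to (4.1). This applies whenever $G$ is irreducible and $|I_0|<n$.*

(b) *If $G+G^T$ is positive semidefinite, then $\bar x$ is quasi-regular if and only if (4.1) holds and no closed class has a skew-symmetric principal submatrix $G_{S,S}$.*

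(c) *If $\bar x$ is R-regular, it is quasi-regular.*

(d) *If $\bar x$ is b-regular, it is quasi-regular for $\lambda g$ for all but at most $|I_0|/2$ values of $\lambda>0$.*

*Proof.* Part (a) is immediate. For the other parts, note that (4.2) with $U=J$ gives $(-1)^{|J|}m_J^2=1$. So $|J|$ is even and $|m_J|=1$.

In (b), all principal minors are nonnegative. Applying (4.2) to singletons shows that the diagonal of $G_{S,S}$ vanishes. A positive semidefinite symmetric matrix with zero diagonal is zero, so $G_{S,S}$ is skew-symmetric. Conversely, a skew-symmetric matrix satisfies (4.2) with $J=\emptyset$.

For a subset $U$ of a closed class, block triangularity gives $m_{I_1\cup U}=m_{I_1}m_U$. Under R-regularity all these $m_U$ are positive, so (4.2) fails for singletons. This proves (c).

Under b-regularity these minors are nonzero, so (4.2) requires $J\ne\emptyset$, and hence $|J|\ge2$. Suppose that (4.2) holds for $\lambda G$, and let $i\in J$. The mapping $U\mapsto U\triangle J$ interchanges the subsets containing $i$ with those not containing it. Therefore
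$$\prod_{U\subset S,\ i\in U}\lambda^{|U|}|m_U|=\prod_{U\subset S,\ i\notin U}\lambda^{|U|}|m_U|.$$
The total powers of $\lambda$ on the two sides differ, so $i$ determines $\lambda$. Distinct exceptional values of $\lambda$ thus have disjoint sets $J$, which proves (d). $\square$

**Example 4.1.** The b-regular solution in [8, Example 4.1] has $I_0=\{1,2\}$ and
$$G=\begin{pmatrix}1&\sqrt2\\ \sqrt2&1\end{pmatrix}.$$
It is not quasi-regular because (4.2) holds with $S=J=I_0$. By Corollary 4.2(d), it is quasi-regular for $\lambda g$ whenever $0<\lambda\ne1$.

More generally, a b-regular solution can fail to be quasi-regular only because of a special scaling of $g$. In the other direction, part (a) gives many quasi-regular solutions that are not b-regular for any scaling.

Theorem 3.1 tests one set $J$ at a time. We now show how to test all of them together.

**Theorem 4.3.** *Given the index sets and a rational matrix $G=g'(\bar x)$, quasi-regularity can be decided in deterministic polynomial time.*

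*Proof.* Condition (4.1) is tested by matroid intersection. The closed classes are found from the graph of $G$, and singletons are treated as in Theorem 4.1. For each remaining class $S$, we must decide whether (2.3) holds for some $J\subset S$.

Substitute $s_i=\sigma_i+\tau_i$ and $t_i=\sigma_i-\tau_i$. In these coordinates,
$$R_i(\sigma_i,\tau_i)=(\varepsilon_i\tau_i,\sigma_i),$$
where $\varepsilon_i=-1$ for $i\in J$, and $\varepsilon_i=1$ otherwise. Write $\Delta=\sum_U\delta_U\sigma^U\tau^{S\setminus U}$. Each $\delta_U$ is a determinant with rows $b_i\pm a_i$. Condition (2.3) reads
$$\varepsilon^U\delta_U=\kappa\,\delta_{S\setminus U}\quad\forall\,U\subset S.$$
Find $U_0$ with $\delta_{U_0}\ne0$ by matroid intersection. If $\delta_{S\setminus U_0}=0$, there is no solution. Otherwise, eliminating $\kappa$ gives
$$\varepsilon^U\delta_U\delta_{S\setminus U_0}=\varepsilon^{U_0}\delta_{U_0}\delta_{S\setminus U}\quad\forall\,U\subset S.\tag{4.3}$$
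For a fixed $U$, this equation always holds, never holds, or prescribes the sign $\varepsilon^{U\triangle U_0}$. Thus (4.3) is a system of linear equations modulo two for the indicator vector of $J$.

For a given $\varepsilon$, the whole system is the identity
$$\delta_{S\setminus U_0}\,\Delta\circ R=\varepsilon^{U_0}\delta_{U_0}\,\Delta,$$
which has the form (3.1). If it fails, then by multilinearity it still fails after a given pair $(\sigma_i,\tau_i)$ is replaced by one of $(1,0)$ and $(0,1)$. The restricted identities again have the form (3.1). Fixing the pairs successively, we find a violated equation of (4.3) in polynomial time.

Start with an empty list of equations. Choose $\varepsilon$ satisfying the list, test it, and add a violated equation if there is one. Each addition lowers the dimension of the affine solution space or makes it empty. After at most $|S|+1$ rounds, we have either found $J$ or proved that none exists. $\square$

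## 5. Some Further Applications.

**5.1. Other NCP Reformulations.** Consider Mangasarian's reformulation [15],
$$F_i(x)=\theta(g_i(x))+\theta(x_i)-\theta(|g_i(x)-x_i|),$$
with $\theta(t)=t|t|^{k-1}$ and an integer $k\ge2$. For $i\in I_0$, the leading terms of its pieces are $\pm a_i^k\pm b_i^k\pm(a_i-b_i)^k$. If $a_i,b_i$ are independent, none of these is a multiple of a power of a linear form. For $k=2$ this is checked directly. For $k\ge3$, it follows because the $k$th powers of four pairwise nonproportional linear forms are linearly independent.

Suppose that there is no closed class. Then the spaces $L_i$ are those of Section 4, and there are no blocks. By Theorem 2.2, the leading terms of each piece are independent if and only if (4.1) holds.

**5.2. Directions in the Null Space.** The analyses of Newton's method in [17, 6] assume 2-regularity in a direction $v\in\ker F'(\bar x)$. For (1.1) under condition (4.1), this means that the Jacobian of (1.2) is nonsingular at $v$, with
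$$J=\{i\in I_0\mid a_i(v)+b_i(v)<0\}.$$
Equivalently, the restrictions of $\varphi_i$, $i\in I_0$, to $\ker F'(\bar x)$ have independent derivatives at $v$. These restrictions are binary functions or zero. On each open cone of the null space where $J$ is constant, either almost all directions are 2-regular or none is. Theorems 2.2 and 2.7 determine which.

**5.3. Families with a Common Symmetry.** Suppose that all $L_i$ are two-dimensional and every block has a linear symmetry. Theorem 2.2 then says that the family is independent if and only if it is slack. This recovers the earlier criteria mentioned in Section 1.

For ratios $a_i/b_i$, take $\Lambda$ to be the identity, which gives the criterion of [13, 19]. For products $a_i(x)b_i(y)$, take $\Lambda(x,y)=(x,-y)$, which gives [1, Theorem 3.1]. For squared distances in the plane, let $\Lambda$ rotate all points through a right angle. A connected edge set $T$ on $v$ vertices has $\rho(T)=2v-2$, so slackness becomes Laman's condition $|T|\le2v-3$.

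## 6. Concluding Remarks.

We have classified the dependent families of homogeneous rational functions of two linear forms, and shown that for rational data their rank can be computed in deterministic polynomial time. For the NCP, this gives an exact description of quasi-regularity and a polynomial-time test for it. It also shows that b-regularity implies quasi-regularity for all but finitely many scalings of the mapping.

Our algorithms use exact data. They decide whether suitable directions exist, in which case almost every direction is suitable, but they do not construct one. We also leave open whether independence of products of arbitrarily many linear forms admits a similar description. Proposition 3.2 does not apply to that class.
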